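# Learning Finite Measurement Classes by Stopping ERM at a Random Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Heidari, Padakandla and Szpankowski bound the sample complexity of a finite class of quantum measurements by a sum of terms $\epsilon^{-2}\log(|\mathcal C_i|/\delta)$, one for each block $\mathcal C_i$ of a partition into compatible measurements. Their published proof loses a factor equal to the number of blocks inside every logarithm. We give a two-paragraph proof without this loss, for loss functions with values in $[0,1]$ and up to an absolute constant, which we show is necessary. The learner runs empirical risk minimization (ERM), keeps sampling the block of the current minimizer, and stops at a uniformly random time. The analysis consists of Hoeffding's inequality and a count.

## I. INTRODUCTION

A classical training sample can be tested against every predictor in a class. A quantum training sample is disturbed by the first predictor that measures it, and in general only compatible predictors can share it. How many samples does a finite class of measurements then require?

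Heidari, Padakandla and Szpankowski [1, Thm. 1] answer that a class $\mathcal C$, partitioned into mutually compatible blocks $\mathcal C_1,\dots,\mathcal C_m$, can be learned to accuracy $\epsilon$ with confidence $1-\delta$ from

$$\sum_{i=1}^m\left\lceil\frac{\log(|\mathcal C_i|/\delta)}{\epsilon^2}\right\rceil \tag{1}$$

samples. Each block thus costs what it would cost alone. Their statement fixes neither the scale of the loss nor the base of the logarithm. We take losses in $[0,1]$, as in their published version [2], and prove (1) up to an absolute constant for all $\epsilon,\delta\in(0,1)$ (Thm. 1). With natural or binary logarithms, (1) is false without such a constant (Rem. 2).

The preprint [1] defers its proof. The version in [2, Thm. 2] applies a union bound to the ERM rule and obtains the weaker bound

$$\sum_{i=1}^m\left\lceil\frac{8}{\epsilon^2}\log\frac{2m|\mathcal C_i|}{\delta}\right\rceil. \tag{2}$$

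No analysis of that rule can remove the factor $m$ (Ex. 1). The difficulty in (1) is that, among many blocks, some will contain a poor predictor that happens to look good.

We let this happen and count how often. After the initial samples, each further batch goes to the block of the current empirical minimizer. A poor predictor can hold the lead only by using up a misleading estimate, and the expected number of misleading estimates is at most $m\delta/2$. A round drawn at random from $m$ rounds is therefore unlikely to have a poor leader.

We close with earlier work. Once each block is measured jointly, the problem is one of identifying a near-best arm in a bandit. The shortest route to (1) that we know through earlier results is to run ERM in each block and then apply the median elimination of Even-Dar, Mannor and Mansour [3] to the winners. That route needs about $\log m$ elimination phases, schedules of accuracies and confidences, a lemma on the median in each phase, and sums of errors and costs over the phases. Our proof uses one threshold and one batch size, and eliminates nothing. Hassidim, Kupfer and Singer [4] refine elimination to obtain sharper constants for many singleton blocks. Chen, He and Zhang [5] prove the bandit form of (1) for $\delta=0.05$ by a two-stage mirror descent.

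The closest work in method is that of Li, Fan and Hong [6]. Our sampling rule is their explore-first greedy procedure, applied to blocks, and the use of the best predictor's running average as a barrier is their idea. They return the final leader, and their guarantees are asymptotic and assume a fixed gap or a bounded number of good alternatives. Returning the arm played in a random round is a standard device [7], as is counting plays of a poor arm by its sample size [8]. Our contribution is to combine these into a short finite-sample proof that needs neither assumption.

On the quantum side, recent shadow tomography algorithms [9], [10] learn any finite class from $O(\epsilon^{-2}\log|\mathcal C|\log(|\mathcal C|/\delta))$ samples using collective measurements. This is better than (1) when there are many blocks, but worse by a logarithmic factor for one block, so it does not imply (1).

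### A. Preliminaries

We write $[m]=\{1,\dots,m\}$, and logarithms are natural. A $\mathcal Y$-POVM is a family $\mathcal M=\{M_y:y\in\mathcal Y\}$ of positive operators summing to the identity. The only result we quote is Hoeffding's inequality [11]: if $\bar V$ is the average of $n$ IID random variables in $[0,1]$ with mean $\mu$, then for $t>0$ each of $\Pr(\bar V\ge\mu+t)$ and $\Pr(\bar V\le\mu-t)$ is at most $e^{-2nt^2}$.

## II. MODEL FORMULATION AND PROBLEM STATEMENT

The model is that of [1], [2]. Each feature $x\in\mathcal X$ is encoded in a density operator $\rho_x$ on a finite-dimensional Hilbert space, and labels lie in a finite set $\mathcal Y$. A training sample is a system in state $\rho_X$ together with its classical label $Y$. The pairs $(X,Y)$ are IID with an unknown distribution $p$.

**Defn 1.** A predictor is a $\mathcal Y$-POVM $\mathcal M$. Its true risk under a loss $l:\mathcal Y^2\to[0,1]$ is

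$$l_p(\mathcal M)=\sum_{x,y,\hat y}p(x,y)\operatorname{tr}(M_{\hat y}\rho_x)\,l(\hat y,y).$$

Since $\mathcal Y$ is finite, any nonnegative loss is bounded by some $B>0$. It is covered by replacing $\epsilon$ with $\epsilon/B$.

**Defn 2.** A learning algorithm for a finite class $\mathcal C$ of predictors is a measurement on $n$ training samples with outcomes in $\mathcal C$. It is $(\epsilon,\delta)$-correct if, for every $p$, its outcome has true risk at most $\min_{\mathcal M\in\mathcal C}l_p(\mathcal M)+\epsilon$ with probability at least $1-\delta$. The sample complexity $N(\epsilon,\delta)$ is the least $n$ for which such an algorithm exists.

A randomized procedure that measures at most $n$ samples one at a time, choosing each measurement from the earlier outcomes, is such an algorithm. Its POVM is obtained by summing the tensor products of the operators along each transcript and averaging over the random choices.

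## III. ERM RULE AND COMPATIBLE MEASUREMENTS

### A. Inefficiency of a Fixed Split

The ERM rule of [1], [2] divides the samples among the blocks in advance and returns the predictor of least empirical risk. The following example, which the proof does not use, shows why we modify it.

**Ex. 1.** Let every sample be the qubit $|0\rangle$ with label $0$, under the 0–1 loss. Take $m$ binary projective measurements with distinct Bloch axes, one of risk $1/2$ and the others of risk $3/4$. No two commute, so every block is a singleton.

Give each predictor $n\ge1$ samples. The best one has positive empirical risk with probability at least $1/2$. Independently, some other one has zero empirical risk with probability $1-(1-4^{-n})^{m-1}$. For fixed $\epsilon,\delta<1/4$, the rule therefore needs $\Omega(m\log m)$ samples in total, whereas (1) is $O(m)$.

### B. Compatible Measurements

**Defn 3.** A set of predictors is mutually compatible if $M_yL_{y'}=L_{y'}M_y$ for all distinct $\mathcal M,\mathcal L$ in the set and all $y,y'\in\mathcal Y$. A mutually compatible partition of $\mathcal C$ is a partition into nonempty, mutually compatible blocks.

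The partition into singletons always qualifies. As in [2], we measure a block $\mathcal C_i$ jointly by multiplying its operators:

$$G^i_z=\prod_{\mathcal M\in\mathcal C_i}M_{z(\mathcal M)},\qquad z\in\mathcal Y^{\mathcal C_i}.$$

A product of commuting positive operators is positive. Summing over all coordinates of $z$ except $z(\mathcal M)$ leaves $M_{z(\mathcal M)}$. Hence $G^i$ is a POVM whose marginals are the predictors in $\mathcal C_i$. Measuring one fresh sample with $G^i$ gives, for every $\mathcal M\in\mathcal C_i$ at once, a loss $l(z(\mathcal M),Y)\in[0,1]$ with mean $l_p(\mathcal M)$.

## IV. FINITE MEASUREMENT CLASSES ARE LEARNABLE

Fix a mutually compatible partition $\mathcal C_1,\dots,\mathcal C_m$, and set

$$b=\left\lceil 2/\epsilon^2\right\rceil,\qquad k_i=\left\lceil\log(4|\mathcal C_i|/\delta)\right\rceil .$$

To *give a batch* to block $i$ is to measure $b$ fresh samples with $G^i$. The *leader* is the predictor in $\mathcal C$ with the least average loss on the batches that its block has received so far. Ties are broken in a fixed order.

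> **Algorithm 1:** Randomly Stopped ERM
>
> **Input:** The partition, $\epsilon$, $\delta$ and the training samples.
>
> **Output:** A predictor in $\mathcal C$.
>
> 1. Give $k_i$ batches to block $i$, for each $i\in[m]$.
> 2. Draw $R$ uniformly from $[m]$.
> 3. Repeat $R-1$ times: give one batch to the block of the current leader.
> 4. Return the current leader.

**Theorem 1.** *Let $\mathcal C$ be a finite measurement class, let the loss take values in $[0,1]$, and let $\epsilon,\delta\in(0,1)$.*

*(a) For every mutually compatible partition, Algorithm 1 is $(\epsilon,\delta)$-correct and uses at most*

$$\left\lceil\frac{2}{\epsilon^2}\right\rceil\sum_{i=1}^m\left\lceil\log\frac{11|\mathcal C_i|}{\delta}\right\rceil \tag{3}$$

*samples.*

*(b) Consequently, $\mathcal C$ is PAC learnable and*

$$N(\epsilon,\delta)\le K\,\inf\sum_{i}\left\lceil\frac{\log(|\mathcal C_i|/\delta)}{\epsilon^2}\right\rceil,$$

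*where the infimum is over all mutually compatible partitions of $\mathcal C$. One may take $K=18$ for $\delta\le1/2$, and $K=72$ in general.*

*Proof of (a).* Fewer than $\sum_i(k_i+1)$ batches are used and $4e<11$, which gives (3). Every measured sample is fresh, so we may suppose that each block has an infinite IID sequence of outcomes, drawn in advance and read in order. Let $\hat l_k(\mathcal M)$ be the average loss of $\mathcal M$ on the first $k$ batches of its block. Fix an optimal predictor $\mathcal M^*$, put $\theta=l_p(\mathcal M^*)+\epsilon/2$, and call $\mathcal M$ *poor* if $l_p(\mathcal M)>l_p(\mathcal M^*)+\epsilon$. For $\mathcal M\in\mathcal C_i$ and $k\ge k_i$, call the pair $(\mathcal M,k)$ *misleading* if

$$\mathcal M=\mathcal M^*\text{ and }\hat l_k(\mathcal M)>\theta,\qquad\text{or}\qquad \mathcal M\text{ is poor and }\hat l_k(\mathcal M)\le\theta .$$

By Hoeffding's inequality, this has probability at most $e^{-kb\epsilon^2/2}\le e^{-k}$. The expected number of misleading pairs containing a given $\mathcal M\in\mathcal C_i$ is thus at most

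$$\sum_{k\ge k_i}e^{-k}\le 2e^{-k_i}\le\frac{\delta}{2|\mathcal C_i|}.$$

So the event $F$ that $\mathcal M^*$ lies in a misleading pair has $\Pr(F)\le\delta/2$, and the total number $Z$ of misleading pairs has $\mathbb E Z\le m\delta/2$.

Imagine running Step 3 for $m$ rounds, so that the output is the leader at the start of round $R$. Outside $F$, the average loss of $\mathcal M^*$, and hence that of the leader, is at most $\theta$ in every round. A poor leader $\mathcal M$ whose block has received $k$ batches therefore gives a misleading pair $(\mathcal M,k)$. That block then receives another batch, so no pair arises twice. Thus, outside $F$, at most $Z$ of the $m$ rounds have a poor leader. Since $R$ is uniform and independent of the outcomes,

$$\Pr(\text{the output is poor})\le\Pr(F)+\frac{\mathbb E Z}{m}\le\delta.\qquad\blacksquare$$

*Proof of (b).* Fix a partition, and put $w_i=\log(|\mathcal C_i|/\delta)$ and $W=\sum_iw_i$. We show that $N(\epsilon,\delta)\le KW/\epsilon^2$. If $\delta\le1/2$, then $w_i\ge\log2$, so $\lceil w_i+\log11\rceil\le w_i+3.4\le6w_i$. Since $b\le3/\epsilon^2$, the bound (3) is at most $18W/\epsilon^2$.

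The range $\delta>1/2$ reduces to $\delta=1/2$. Put $\gamma=1-\delta\le\log(1/\delta)$, and let $s$ be the number of singleton blocks. Keep all the larger blocks and $\lceil2\gamma s\rceil$ singletons chosen uniformly at random. Then $\mathcal M^*$ is kept with probability at least $2\gamma$. If only one predictor is kept, return it without sampling. Otherwise, run Algorithm 1 on the kept blocks with confidence parameter $1/2$. Either way the success probability is at least $\gamma=1-\delta$.

If Algorithm 1 is run, then some block has at least two elements or $2\gamma s>1$, and so $W\ge1/2$. Hence

$$\sum_{i\text{ kept}}\log(2|\mathcal C_i|)\le2\sum_i\log|\mathcal C_i|+2\gamma s+1\le2W+1\le4W,$$

and the first case bounds the number of samples by $72W/\epsilon^2$. $\blacksquare$

**Remark 1.** Part (a) also gives the published bound (2) with its constants. For $m\ge2$, compare (3) and (2) term by term, using $3(w_i+3.4)\le8(w_i+\log4)$. For $m=1$ and $|\mathcal C|\ge2$, only $k_1$ batches are used, and $3(w_1+2.4)\le8(w_1+\log2)$. A class with one predictor needs no samples.

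**Remark 2.** No constant $K<2$ is valid in (b), even for one block. Take binary labels, the 0–1 loss, a single feature state and the two constant predictors. Let $\Pr(Y=1)=(1\pm\eta)/2$ with $\epsilon<\eta<1$, so that a correct learner must determine the sign.

Suppose it uses $n$ samples, where $n$ is made even by adding one if necessary. Each balanced label string has the same probability under both signs, and any answer is wrong for one of them. Adding the two error probabilities gives

$$2\delta\ge\binom{n}{n/2}\left(\frac{1-\eta^2}{4}\right)^{n/2}\ge\frac{(1-\eta^2)^{n/2}}{n+1}.$$

Letting $\delta\to0$ and then $\eta\downarrow\epsilon$ yields

$$\liminf_{\delta\to0}\frac{\epsilon^2N(\epsilon,\delta)}{\log(1/\delta)}\ge\frac{2\epsilon^2}{-\log(1-\epsilon^2)},$$

and the right side tends to $2$ as $\epsilon\to0$. So (1) cannot hold literally with natural or binary logarithms, and the leading constant $2$ in (3) is the best possible for this class.
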